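\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Discrete Calculus of Variations for Wave Lagrangians.\\ Convergence for Almost All Final Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the discrete least action principle for semilinear wave equations, the field being prescribed at the initial and final times. Small denominators occur both in this Dirichlet problem and in its discretizations. On a flat torus or a round sphere of any dimension, we prove that every smooth solution, however large, is approximated to second order by solutions of the three-term discrete Euler-Lagrange equations with the same end values. This holds for all final times outside a set of Hausdorff dimension zero, which depends on the solution. On the standard torus it also holds for the fully discrete leapfrog scheme, without any Courant condition. On an arbitrary compact manifold, we obtain convergence to smooth solutions for almost all final times with Lobatto time discretizations of sufficiently high degree. For the three-term scheme, linear examples on the circle show that exceptional times are unavoidable, and that the regularity threshold for the Dirichlet data of the free wave equation is three derivatives.
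\end{abstract}

\section{Introduction}

Hamilton's principle describes motions as critical points of the action among paths with given initial and final positions. A discrete principle is obtained by sampling the paths with a step $\eps$ and substituting a difference operator $\Box_\eps$ for the time derivative, see \cite{MW,RS1}. As Ryckelynck and Smoch do, we write C.E.L. and D.E.L. for the classical and the discrete Euler-Lagrange equations. In \cite{RS2} these authors ask whether solutions of D.E.L. tend to solutions of C.E.L. under Dirichlet conditions. They prove it for finitely many harmonic oscillators subject to an arithmetic non-resonance condition. Their closing problems concern larger systems, non-periodic solutions, and the link between the convergence of a scheme and that of its solutions.

We address these problems for nonlinear systems with infinitely many degrees of freedom. The configurations are fields $u:X\to\R^d$ on a compact Riemannian manifold of dimension $\nu$, and the lagrangian is
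\begin{equation}\label{lag}
\mathcal{L}(t,u,\dot u)=\int_X\Big(\frac12|\dot u|^2-\frac12|\nabla u|^2-V(t,x,u)\Big)dx .
\end{equation}
Then C.E.L. is the wave equation $\ddot z-\Delta z+V'(t,x,z)=0$. Let $z$ be a solution, $T$ a final time and $\eps=T/M$. With the forward difference for $\Box_\eps$, D.E.L. is the three-term scheme
\begin{equation}\label{three}
\frac{y_{n+1}-2y_n+y_{n-1}}{\eps^2}-\Delta y_n+V'(n\eps,x,y_n)=0,\qquad y_0=z(0),\quad y_M=z(T).
\end{equation}
The symmetric operator of \cite[Section 6]{RS2}, with delay $\eps/2$, gives the same recurrence on the even nodes.

In finite dimension, convergence at non-conjugate times follows from consistency and uniform stability \cite{Kel}. For fields, conjugate times may be dense, and C.E.L. already has small denominators \cite{BD,Joh}. This ill-posedness is a known difficulty for the boundary action functionals \cite{VLL} which underlie variational integrators in field theory \cite{MPS}. Discretization adds new small denominators, which move with $\eps$. In particular, solving a discrete Cauchy problem does not settle the question, since the resulting error at time $T$ cannot be corrected by the usual implicit function theorem. Numerical resonances have been much studied for Cauchy problems over long times, see for instance \cite{FG,GW}. We know of no earlier convergence theorem for the nonlinear problem (\ref{three}).

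Our main result, Theorem \ref{main}, applies to any smooth $V$ and any smooth solution $z$ on a flat torus, a round sphere, or a product of such manifolds. For all $T$ outside a set of Hausdorff dimension zero, (\ref{three}) has for every large $M$ a solution $y_\eps=z+O(\eps^2)$, with a complete asymptotic expansion. No smallness or non-degeneracy is assumed. On the standard torus, space may be discretized as well. On any compact manifold, possibly with boundary, Theorem \ref{high} gives convergence for almost all $T$ for Lobatto time discretizations of degree at least $6\nu+11$. The exceptional sets depend on $z$ and are not explicit. In the nonlinear case, D.E.L. may have other solutions than those we construct.

Two classical ideas are used. The variation of eigenvalues with a parameter and the separation of small denominators come from the theory of time-periodic waves \cite{CW,Bou,BB,BP,BM}. Compensating a weak stability estimate by an expansion of high order goes back to Strang \cite{Str}. Here, the countability of conjugate times takes the place of the usual smallness assumption, and yields polynomial stability for all fine meshes at once.

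The plan is the following. Section 2 describes the schemes. In Section 3 we estimate the linearized equations and solve D.E.L. near an approximate solution. Section 4 proves non-resonance of C.E.L. on tori and spheres. Section 5 shows, on the circle, what prevents convergence for all times and for rough data. The convergence theorems are proved in Section 6, and Section 7 contains examples and open problems.

\section{Preliminaries}

Let $X$ be a smooth compact Riemannian manifold of dimension $\nu\ge1$. If it has a boundary, all fields vanish there. We put $A=-\Delta\ge0$. The real potential $V$ is smooth on $[0,T_0]\times X\times\R^d$, and $V'$, $V''$ are its gradient and Hessian in the last variable. A solution $z\in C^\infty([0,T_0]\times X,\R^d)$ of C.E.L. is fixed, except in Section 5.

For $T\in\,]0,T_0[$ we use the rescaled time $s=t/T\in[0,1]$, and set
\[
\lambda=T^{-2},\qquad D=-\partial_s^2,\qquad z_T(s,x)=z(Ts,x),\qquad q_T=V''(Ts,x,z_T).
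\]
Thus C.E.L. reads $\lambda Dz_T-Az_T-V'(Ts,x,z_T)=0$, and its linearization is
\[
L_T=\lambda D-A-q_T .
\]
When $X$ is closed, let $\mathcal{C}=C^\infty([0,1]\times X,\R^d)$, and let $\mathcal{C}_0$ consist of its elements vanishing at $s=0,1$. We call $T$ \emph{non-resonant} if $L_T:\mathcal{C}_0\to\mathcal{C}$ is bijective.

Divide $[0,1]$ into $M$ equal intervals, and place in each the $p+1$ Gauss-Lobatto points. This gives nodes $s_n$, $0\le n\le pM$. Let $\varphi_n$ be the nodal basis of the continuous piecewise polynomials of degree $p$, and let $\mathcal{I}y=\sum y(s_n)\varphi_n$. The weights $\gamma_n=\int\varphi_n$ are positive and of order $1/M$. The discrete action is the Lobatto quadrature of (\ref{lag}) along $\mathcal{I}y$, as in \cite{MW}. Its critical points with the end values of $z$ are the solutions of
\begin{equation}\label{del}
F(y):=\lambda D_My-A_My-V'(Ts,x,y)=0,\qquad y=z_T\ \mbox{ at }s=0,1 .
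\end{equation}
The equation is imposed at the interior nodes, $A_M=A$, and
\[
(D_My)(s_n)=\frac1{\gamma_n}\int_0^1\partial_s(\mathcal{I}y)\,\partial_s\varphi_n\,ds .
\]
We call this scheme $(\mathrm{S}_p)$. The scheme $(\mathrm{S}_1)$ is (\ref{three}).

The fully discrete leapfrog scheme $(\mathrm{F})$ is defined for $X=(\R/2\pi\Z)^\nu$ and $p=1$. We fix any rational $\kappa>0$, and consider only those $M$ for which $\kappa M$ is an integer. In (\ref{del}), $x$ then runs over the uniform grid with $\kappa M$ points in each direction, and $-A_M$ is the usual $(2\nu+1)$-point Laplacian. Integrals over $X$ become Riemann sums, and $\mathcal{I}$ includes multilinear interpolation in $x$.

Functions on the interior nodes are extended by zero at $s=0,1$. We use the norm $\|y\|^2=\sum\gamma_n\|y(s_n)\|^2_{L^2}$, its scalar product, and the uniform norm $\|y\|_\infty$. All the schemes have the following properties, in which $\phi$ is smooth and keeps its own end values.
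\begin{itemize}
\item[(P1)] $D_M$ is symmetric and non-negative, with $O(1)$ entries of size $O(M^2)$ in each row. Moreover $\|D_M\phi-D\phi\|_\infty$ is $O(M^{-2})$ if $p=1$ and $O(M^{1-p})$ if $p\ge2$, and $\|A_M\phi-A\phi\|_\infty=O(M^{-2})$.
\item[(P2)] The norms $\|y\|$ and $\|\mathcal{I}y\|_{L^2}$ are uniformly equivalent, and
\[
\|\mathcal{I}y\|^2_{H^1}\le C\langle(1+D_M+A_M)y,y\rangle,\qquad \Big|\langle y,\phi\rangle-\iint\mathcal{I}y\cdot\phi\Big|\le \frac{C_\phi}{M}\|y\| .
\]
\item[(P3)] For every $c>0$, the operator $A_M$, acting on functions of $x$, has $O(M^\nu)$ eigenvalues below $cM^2$.
\end{itemize}
Indeed, the Lobatto rule is exact in degree $2p-1$. An integration by parts thus shows that $D_M=D$ on polynomials of degree at most $p$, and (P1) follows from Taylor's formula. Property (P2) comes from the equivalence of norms on a reference cell and from $\gamma_n=\int\varphi_n$. Property (P3) is Weyl's estimate, and is trivial for $(\mathrm{F})$.

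Below, the dimension of a subset of $\R$ is its Hausdorff dimension. We bound it by the following standard argument.

\begin{lemma}\label{cover}
Suppose that, for large $M$, the set $\mathcal{B}_M\subset\R$ is covered by $O(M^a)$ sets of diameter $O(M^{-\tau})$, where $\tau>0$. The points lying in infinitely many $\mathcal{B}_M$ form a set of dimension at most $(a+1)/\tau$.
\end{lemma}

\begin{proof}
If $\alpha>(a+1)/\tau$, the tails of the series $\sum M^{a-\tau\alpha}$ tend to $0$.
\end{proof}

\section{A method for solving D.E.L. near a classical solution}

\subsection{Conjugate times}

We call $T$ \emph{conjugate} if $L_T\psi=0$ has a nonzero distributional solution in $H^1_0(]0,1[\times X)$.

\begin{lemma}\label{conj}
There are at most countably many conjugate times.
\end{lemma}

\begin{proof}
In the variable $t$, such a $\psi$ satisfies $\ddot\psi+A\psi=-V''(t,x,z)\psi\in L^2$ and has finite energy at almost every time. By Duhamel's formula it is a finite energy solution of this linear wave equation. Hence it extends to $[0,T_0]$, and it depends continuously, in $C^1([0,T_0],L^2)$, on $v=\dot\psi(0)\in L^2$.

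Choose one pair $(T,v)$ for each conjugate time, and suppose that there are uncountably many. Since $\R\times L^2$ is separable, one of these pairs is a limit of others, say $(T_i,v_i)\to(T,v)$ with $T_i\ne T$. The Wronskian $\langle\dot\psi,\psi_i\rangle-\langle\psi,\dot\psi_i\rangle$ is constant and vanishes at $t=0$. Evaluating it at $t=T$ gives
\[
0=\Big\langle\dot\psi(T),\frac{\psi_i(T)}{T-T_i}\Big\rangle=\Big\langle\dot\psi(T),\frac1{T-T_i}\int_{T_i}^T\dot\psi_i\,dt\Big\rangle\longrightarrow\|\dot\psi(T)\|_{L^2}^2 .
\]
So both Cauchy data of $\psi$ vanish at $T$, a contradiction.
\end{proof}

\subsection{Eigenvalues of the linearized equations}

Let $P_M$ be the spectral projector of $A$ on $[0,M^2]$. The next result covers both the schemes and the truncations of C.E.L. needed in Section 4.

\begin{proposition}\label{stab}
Let $I\subset\,]0,T_0[$ be a compact interval. For $T\in I$, let $L_{M,T}$ be one of the following self-adjoint operators.
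\begin{itemize}
\item[(a)] $\lambda D_M-A_M-q_{M,T}$, for one of the schemes. Here the $q_{M,T}$ are continuous functions with symmetric matrix values, they are Lipschitz in $T$ for $\|\cdot\|_\infty$ uniformly in $M$, and $\sup_{T\in I}\|q_{M,T}-q_T\|_\infty\to0$.
\item[(b)] $P_ML_TP_M$, acting in $L^2(0,1;\operatorname{Ran}P_M)$ with Dirichlet conditions.
\end{itemize}
Let $\tau>0$. For all $T\in I$ outside a set of dimension at most $(\nu+2)/\tau$, we have $\|L_{M,T}^{-1}\|\le M^\tau$ for all large $M$.
\end{proposition}

\begin{proof}
In case (b) we write $D_M=D$, $A_M=A$, $q_{M,T}=P_Mq_TP_M$, and $\mathcal{I}$ is the identity. Let $\ell$ bound the norm of $q_{M,T}$ and its Lipschitz constant with respect to $\lambda$.

Fix a non-conjugate $T_*\in I$. We claim that there are an interval $J$, which is a neighbourhood of $T_*$ in $I$, and $\eta\in\,]0,1]$, with the following property. For large $M$ and all $T\in J$,
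\begin{equation}\label{kin}
L_{M,T}\psi=\mu\psi,\quad\|\psi\|=1,\quad|\mu|\le\eta\quad\Longrightarrow\quad\langle D_M\psi,\psi\rangle\ge\ell+1 .
\end{equation}
Otherwise, along a subsequence, there are $T_M\to T_*$ and unit eigenvectors $\psi_M$, with eigenvalues $\mu_M\to0$, such that $\langle D_M\psi_M,\psi_M\rangle<\ell+1$. The eigenvalue equation shows that $\langle A_M\psi_M,\psi_M\rangle$ is bounded too. By (P2) and Rellich's theorem, a subsequence of $\mathcal{I}\psi_M$ tends in $L^2$ to a nonzero $\psi\in H^1_0$. For a smooth $\phi$ with compact support in the interior, we have
\[
\langle\psi_M,L_{T_*}\phi\rangle=\mu_M\langle\psi_M,\phi\rangle+o(1)\longrightarrow0 .
\]
This uses (P1) in case (a), and $P_M\phi\to\phi$ in case (b). Hence $L_{T_*}\psi=0$, which is excluded. The claim follows.

The spectrum of $L_{M,T}$ is discrete. We number its eigenvalues $\mu_i(\lambda)$ from the top in case (a) and from the bottom in case (b). They are continuous in $\lambda$. By the min-max principle, (P1) and (P3), only the first $O(M^{\nu+1})$ can lie in $[-1,1]$. For $h>0$ we have
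\[
L_M(\lambda+h)\ge L_M(\lambda)+h(D_M-\ell),
\]
where $L_M(\lambda)$ stands for $L_{M,T}$. By first order perturbation theory \cite[Chapter VII]{Kat}, the $i$-th eigenvalue of the right-hand side is $\mu_i(\lambda)+h\langle(D_M-\ell)\psi,\psi\rangle+o(h)$, for some unit eigenvector $\psi$ belonging to $\mu_i(\lambda)$. So, for $T\in J$, (\ref{kin}) shows that the lower right derivative of $\mu_i$ is at least $1$ wherever $|\mu_i|\le\eta$.

Consequently, if $|\mu_i(\lambda)|\le M^{-\tau}<\eta$, then $\mu_i(\lambda+h)\ge\min(\eta,h-M^{-\tau})$ as long as the time remains in $J$. The set of $T\in J$ with $|\mu_i|\le M^{-\tau}$ therefore has diameter $O(M^{-\tau})$. Lemma \ref{cover} with $a=\nu+1$ proves the result in $J$. Countably many such intervals cover the non-conjugate times of $I$, and we conclude by Lemma \ref{conj}.
\end{proof}

\subsection{From approximate to exact solutions}

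\begin{lemma}\label{newton}
Fix $T$ and $\tau>0$, and put $\sigma=\tau+2\nu+1$. Let $w_M$ be uniformly bounded smooth functions with the same boundary values as $z_T$, and let $L=\lambda D_M-A_M-V''(Ts,x,w_M)$. Suppose that, for large $M$,
\[
\|L^{-1}\|\le M^\tau\qquad\mbox{and}\qquad\|F(w_M)\|_\infty=O(M^{-2\sigma-2}).
\]
Then, for large $M$, (\ref{del}) has exactly one solution $y$ in the ball $\|y-w_M\|_\infty\le M^{-\sigma-1}$. Every smooth $w$ in this ball with the same boundary values satisfies
\begin{equation}\label{post}
\|y-w\|_\infty\le2M^\sigma\|F(w)\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
We first show that $\|L^{-1}f\|_\infty\le M^\sigma\|f\|_\infty$ for large $M$. For $(\mathrm{F})$ this follows from $\|\psi\|_\infty\le CM^{(\nu+1)/2}\|\psi\|$. For $(\mathrm{S}_p)$, the function $\psi=L^{-1}f$ satisfies $\max_n\|\psi(s_n)\|_{L^2}\le CM^{\tau+1/2}\|f\|_\infty$ and
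\[
\psi=(1+A)^{-1}\big((1+\lambda D_M-V'')\psi-f\big).
\]
The kernel of $(1+A)^{-1}$ is $O(\dist(x,x')^{1-\nu})$, so this operator maps $L^\beta$ to $L^{\beta'}$ when $1/\beta-1/\beta'=1/(2\nu)$. We go from $L^2$ to $L^\infty$ in $\nu$ such steps. By (P1) each costs a factor $CM^2$, and the bound follows.

Now put
\[
\Phi(e)=L^{-1}\big(V'(w_M+e)-V'(w_M)-V''(w_M)e-F(w_M)\big).
\]
On the ball $\|e\|_\infty\le M^{-\sigma-1}$ this map has Lipschitz constant $O(1/M)$, and $\|\Phi(0)\|_\infty=O(M^{-\sigma-2})$. For large $M$ it is a contraction of the ball with ratio at most $1/2$. On the domain of $L$ we have $e-\Phi(e)=L^{-1}F(w_M+e)$. The fixed point therefore gives the unique solution $y$, which for $(\mathrm{S}_p)$ is smooth in $x$ by elliptic regularity. The distance from any $e$ of the ball to the fixed point is at most $2\|e-\Phi(e)\|_\infty$, whence (\ref{post}).
\end{proof}

\section{Non-resonance of C.E.L. on tori and spheres}

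In this section functions may take complex values. We say that a closed manifold $X$ has property (H) if there are a lattice $\Gamma\subset\R^r$, a subset $\mathcal{K}\subset\Gamma$, a constant $c_0\ge0$ and an orthogonal decomposition $L^2(X)=\bigoplus_{k\in\mathcal{K}}E_k$, with projectors $\Pi_k$, such that
\begin{itemize}
\item $A=|k|^2-c_0$ on $E_k$;
\item $\|\Pi_k\,q\,\Pi_{k'}\|\le C_a(1+|k-k'|)^{-a}$ for every $a$, uniformly for $q$ in bounded subsets of $C^\infty(X)$.
\end{itemize}
Flat tori have this property, by Fourier series. On the unit sphere, we index the harmonics of degree $l$ by $k=l+(\nu-1)/2$. The block $\Pi_kq\Pi_{k'}$ vanishes when $q$ is a polynomial of degree less than $|k-k'|$. Since smooth functions are uniformly approximated by polynomials faster than any power of the degree, (H) holds. Finally (H) is stable under scaling and under Riemannian products, for which one applies the estimate in each factor separately.

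\subsection{Separation of the small denominators}

On $\Z\times\Gamma$ consider the quadratic form $Q(j,k)=|k|^2-\pi^2\lambda j^2$, and denote its polar form by the same letter. A \emph{$B$-chain} with $n$ steps is a sequence of distinct lattice points $v_0,\dots,v_n$ such that $|Q(v_i)|\le B$ and $|v_{i+1}-v_i|\le B$. The following argument is due to Bourgain \cite{Bou}, see also \cite{BB,BM}. We reproduce it in order to control the exceptional set.

\begin{lemma}\label{chain}
For all $T$ outside a set of dimension zero, there is $C$ such that, for every large integer $B$, every $B$-chain has fewer than $B^C$ steps.
\end{lemma}

\begin{proof}
We may restrict $T$ to a compact interval. If $f_1,\dots,f_m$ are independent lattice vectors, $\det(Q(f_a,f_b))$ is an affine function of $\lambda$. At $\lambda=-\pi^{-2}$ it is a Euclidean Gram determinant of lattice vectors, hence bounded below by a positive constant. For large $H$, the times at which its modulus is less than $H^{-\tau}$ thus form an interval of length $O(H^{-\tau})$. There are $O(H^{(r+1)^2})$ families with norms at most $H$. We apply Lemma \ref{cover} and let $\tau$ grow. Outside a set of dimension zero, we find some $\tau$ such that, for all large integers $H$,
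\begin{equation}\label{gram}
|\det(Q(f_a,f_b))|\ge H^{-\tau}\quad\mbox{for all independent }f_a\mbox{ with }|f_a|\le H .
\end{equation}

Let $G$ be the real span of the differences of the points of a chain, and $m=\dim G$. We prove by induction that $n<B^{C_m}$, for increasing integers $C_m$ with $C_0=0$. Put $h=B^{C_{m-1}}$ and assume $n\ge h$. Each $v_i$ lies in a subchain with $h$ steps, whose differences span $G$ by the induction hypothesis. So $G$ has a basis of vectors $f=v_{i'}-v_i$ of norm at most $Bh$, and for these
\[
2Q(v_i,f)=Q(v_{i'})-Q(v_i)-Q(f)=O((Bh)^2).
\]
By (\ref{gram}), $Q$ is non-degenerate on $G$, and Cramer's rule bounds the $Q$-orthogonal projection of $v_i$ on $G$ by $(Bh)^{C}$. This projection fixes $v_i-v_0$, so that $|v_i-v_0|\le2(Bh)^C$ for all $i$. Counting the lattice points in this ball completes the induction.
\end{proof}

\subsection{Solving the linearized C.E.L.}

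\begin{theorem}\label{nonres}
If $X$ has property (H), all $T\in\,]0,T_0[$ outside a set of dimension zero are non-resonant.
\end{theorem}

\begin{proof}
We remove the exceptional set of Lemma \ref{chain}, and the intersection over $\tau$ of those of Proposition \ref{stab}(b). For a remaining $T$ there is $\tau$ such that $L_N=P_NL_TP_N$ satisfies $\|L_N^{-1}\|\le N^\tau$ for large $N$. Since $L_T$ is symmetric, it suffices to prove that it is onto.

Let $f\in\mathcal{C}$ and $\phi=L_N^{-1}P_Nf$, so that $\|\phi\|=O(N^\tau)$ in $L^2$. We shall truncate $\phi$ along a layer of indices free of small denominators. For $W\subset\mathcal{K}$ we write $\Pi_W=\sum_{k\in W}\Pi_k$ and $W^c=\mathcal{K}\setminus W$. We also put $q=q_T$.

Call $k\in\mathcal{K}$ \emph{singular} if $|Q(j,k)|\le c_0+2\|q\|_\infty+1$ for some $j\ge1$. The Dirichlet eigenvalues of $\lambda D-A$ on $L^2(0,1;E_k)$ are the numbers $c_0-Q(j,k)$. Hence, if $W\subset\{|k|\le N\}$ contains no singular index,
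\begin{equation}\label{reg}
(2\|q\|_\infty+1)\|\Pi_W\phi\|\le\|\Pi_W(f+q\phi)\| .
\end{equation}

Let $b=\lfloor N^\delta\rfloor$. Join two singular indices when their distance is at most $4b^2$, and call the connected components \emph{clusters}. For a singular $k$, the integer $j$ satisfies $\pi j/T=|k|+O(1)$. So for large $N$ a self-avoiding path in a cluster lifts to a $b^3$-chain. By Lemma \ref{chain} we may fix $\delta\in\,]0,1/8[$ so that every cluster has diameter at most $N^{1/2}$.

Let $S$ be the union of the clusters meeting the ball $|k|\le N/4+2b^2$, and set
\[
U=\{k\in\mathcal{K}:\ |k|\le N/4\ \mbox{ or }\ \dist(k,S)\le2b^2\}.
\]
Then $U\subset\{|k|\le N/3\}$. Indices in $S$ are at distance more than $2b^2$ from $U^c$. The other singular indices are at distance more than $2b^2$ from $U$. Therefore the layers
\[
W_i=\{k\in\mathcal{K}:\ \dist(k,U)\le ib,\ \dist(k,U^c)\le ib\},\qquad1\le i\le b+1,
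\]
contain no singular index. They lie in $N/5\le|k|\le N/2$, and $\dist(W_i,W_{i+1}^c)\ge b$.

By (H) and Schur's test,
\begin{equation}\label{far}
\|\Pi_Wq\,\Pi_{W'}\|=O(N^{-\infty})\qquad\mbox{uniformly when }\dist(W,W')\ge b .
\end{equation}
As $f$ is smooth, (\ref{reg}) and (\ref{far}) give $\|\Pi_{W_i}\phi\|\le\frac12\|\Pi_{W_{i+1}}\phi\|+O(N^{-\infty})$, uniformly for $i\le b$. After $b$ iterations we obtain $\|\Pi_{W_1}\phi\|=O(N^{-\infty})$. Now $\psi_N=\Pi_U\phi$ satisfies
\[
L_T\psi_N=\Pi_Uf+\Pi_Uq\,\Pi_{U^c}\phi-\Pi_{U^c}q\,\Pi_U\phi=f+O(N^{-\infty})\quad\mbox{in }L^2 .
\]
Indeed, in the last two terms the part of $\phi$ indexed by $W_1$ is negligible, and (\ref{far}) applies to the rest.

The difference $\psi_{N+1}-\psi_N$ lies in the domain of $L_{N+1}$, and its image is $O(N^{-\infty})$. So it is $O(N^{-\infty})$ in $L^2$. Its frequencies being $O(N)$, it is also $O(N^{-\infty})$ in $L^2(0,1;H^\alpha)$ for each $\alpha$. Thus $\psi_N$ converges in all these spaces to some $\psi$ with $L_T\psi=f$. By the equation, $D\psi_N$ converges in $L^2$, so $\psi$ vanishes at $s=0,1$. Lastly, $\lambda D\psi=f+(A+q)\psi$ gives smoothness in $s$ by induction. The real part of $\psi$ is the required solution.
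\end{proof}

\section{Obstructions to convergence}

\subsection{Discrete resonances}

In this section $X=\R/2\pi\Z$, $d=1$, $V=\frac12\mu u^2$ with $\mu\ge0$, and the scheme is (\ref{three}). The data $z(0)$ and $z(T)$ may be any $L^2$ functions. Convergence and boundedness refer to the norm $\max_n\|y_n\|_{L^2}$.

Consider the Fourier mode $k$, with data $a_k,b_k$, and put $\xi=T\sqrt{k^2+\mu}$. If $\xi=0$ or $\xi\ge2M$, the modulus of the discrete mode is a convex function of $n$. The mode is then uniquely determined and bounded by its data. If $0<\xi<2M$, it equals, as in \cite{RS2},
\begin{equation}\label{mode}
\frac{\sin((1-n/M)\Theta)}{\sin\Theta}\,a_k+\frac{\sin(n\Theta/M)}{\sin\Theta}\,b_k,\qquad\Theta=\Theta_M(\xi)=2M\arcsin\frac{\xi}{2M},
\end{equation}
provided $\sin\Theta\ne0$. The mode of $z$ is given by the same formula with $\xi$ in place of $\Theta$. We have $\Theta_M'\ge1$, and $\Theta_M=\pi j$ at the points
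\[
\rho_{j,M}=2M\sin\frac{\pi j}{2M},\qquad0\le j\le M .
\]
If $M\ge\xi\ge\pi$, then $\Theta\ge\pi$ and $\Theta/M\le\pi/3$, so that $\max_n|\sin(n\Theta/M)|\ge\frac12$.

\begin{lemma}\label{cross}
Let $\xi$ be large, and let $j$ be an integer with $\delta=\pi j-\xi\in\,]0,\pi]$. There is $M\ge\xi$ such that $0<\pi j-\Theta_M(\xi)\le C(\delta/\xi)^{3/2}$, where $C$ is absolute.
\end{lemma}

\begin{proof}
For $M\ge\xi$, the power series of $\arcsin$ shows that $\Theta_M(\xi)$ decreases to $\xi$, with $\Theta_M-\xi\ge\xi^3/(24M^2)$ and $\Theta_M-\Theta_{M+1}\le C\xi^3/M^3$. In particular $\Theta_M>\pi j$ for $M=\lceil\xi\rceil$. Take the first $M\ge\xi$ with $\Theta_M<\pi j$. Then $M^2>\xi^3/(24\delta)$ and $\pi j-\Theta_M\le\Theta_{M-1}-\Theta_M$, which gives the bound.
\end{proof}

\subsection{Exceptional times}

\begin{proposition}\label{bad}
In each of the following cases, C.E.L. has a smooth solution and (\ref{three}) has a unique solution for every $M$, but the discrete solutions are unbounded as $M\to\infty$.
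\begin{itemize}
\item[(a)] $\mu=0$, the solution $z=\sum_{k\ge1}c_k\sin kt\cos kx$ is smooth with infinitely many $c_k\ne0$, and $T$ lies in a residual subset of $]0,\infty[$ depending on $z$.
\item[(b)] $T=\pi\sqrt2$, $z(0)=0$, the datum $z(T)$ is smooth and not a trigonometric polynomial, and $\mu$ lies in a residual subset of $]0,\frac12[$ depending on this datum. In this case $T$ is non-resonant.
\end{itemize}
\end{proposition}

\begin{proof}
In (b), the eigenvalues $\frac12(j^2-2k^2)-\mu$ of $L_T$ have modulus at least $\frac12-\mu$. So $L_T$ has a bounded inverse commuting with $\partial_x$. This gives non-resonance and the existence of a smooth $z$.

Call a value of the parameter, $T$ in (a) and $\mu$ in (b), a \emph{pole} if $\xi=\rho_{j,M}$ and $b_k\ne0$ for some $k$ and some $0<j<M$. At a pole, (\ref{mode}) with $n=1$ tends to infinity. Suppose that the poles are dense. Then for each $H$, the parameters for which some mode of some discrete solution exceeds $H$ in modulus contain a dense open set. We conclude by Baire's theorem, after removing the countably many parameters for which some $\xi$ equals some $\rho_{j,M}$ with $j\ge1$.

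It remains to check density. In (a), $b_k=c_k\sin kT$. If $c_k\ne0$, the numbers $\rho_{j,M}/k$ are poles for large $M$, and they tend to $\pi j/k$. These limits are dense. In (b), fix $\mu$ and take a large $k$ with $b_k\ne0$. Lemma \ref{cross} and $\Theta'_M\ge1$ give $0<j<M$ with $|\rho_{j,M}-\xi|=O(k^{-3/2})$. The pole $\rho_{j,M}^2/T^2-k^2$ is then within $O(k^{-1/2})$ of $\mu$.
\end{proof}

\begin{remark}
The arithmetic condition of \cite[Section 6]{RS2}, imposed on all nonzero frequencies, excludes only countably many values of these parameters. It is therefore insufficient in infinite dimension, even for analytic data.
\end{remark}

\subsection{Rough data}

Let $\mu=0$. For almost all $T$ and every $\alpha>1$ we have $|\sin kT|\ge ck^{-\alpha}$ for $k\ge1$, so that data in $H^\alpha$ give a solution $z\in C^0([0,T],L^2)$. Convergence of D.E.L. requires more.

\begin{proposition}\label{rough}
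Let $\mu=0$. For almost all $T$, the solutions of (\ref{three}) converge to $z$ for all data in $H^\alpha$ with $\alpha>3$. For every $T$, there are data in $\bigcap_{\alpha<3}H^\alpha$ for which (\ref{three}) has no bounded sequence of solutions defined for all large $M$.
\end{proposition}

\begin{proof}
Let $\mathcal{R}$ be the set of all $\rho_{j,M}$. We have $2j\le\rho_{j,M}\le\pi j$ and $\pi j-\rho_{j,M}\le2j^3/M^2$. In particular the closure of $\mathcal{R}$ is countable and contains $\pi\mathbb{N}$. Fix $j\ge1$ and $\eta\le1$. Treating separately $M\le j\eta^{-1/3}$ and $M>j\eta^{-1/3}$, we see that the $\eta$-neighbourhood of $\{\rho_{j,M}\}_M$ has measure $O(j\eta^{2/3})$. Only $O(k)$ values of $j$ matter when $T$ is bounded. Hence the bounded times with $\dist(kT,\mathcal{R})<k^{-\alpha}$ form a set of measure $O(k^{1-2\alpha/3})$, which is summable if $\alpha>3$.

For almost all $T$ we thus have $\dist(kT,\mathcal{R})\ge c_\alpha k^{-\alpha}$ for all $k\ge1$ and $\alpha>3$. Since $|\sin\Theta_M(\xi)|\ge\frac2\pi\dist(\xi,\mathcal{R})$, the modes of $y$ and $z$ are $O(k^\alpha(|a_k|+|b_k|))$ uniformly in $M$. Each mode converges, and dominated convergence proves the first assertion.

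For the second we take $z(0)=0$. If $kT\in\pi\Z$ for some $k\ge1$, the datum $z(T)=\cos kx$ works, because $\sin\Theta_M(kT)\to0$. Otherwise the continued fraction of $T/\pi$ gives increasing integers $k_i\ge2^i$, and integers $j_i$, with $0<\pi j_i-k_iT<\pi/k_i$. By Lemma \ref{cross}, $0<|\sin\Theta_{M_i}(k_iT)|\le Ck_i^{-3}$ for some $M_i\ge k_iT$. For $z(T)=\sum_i i\,k_i^{-3}\cos k_ix$, any solution with $M_i$ steps has norm at least $ci$.
\end{proof}

\section{Convergence of solutions}

We return to the smooth solution $z$ of Section 2. Second order consistency is too weak for Lemma \ref{newton}, so we add correctors to $z$. They are defined only on the set $\mathcal{N}$ of non-resonant times, whose interior may be empty. The next lemma provides the regularity in $T$ that Proposition \ref{stab} requires.

Call a family $(\phi_T)_{T\in\mathcal{N}}$ in $\mathcal{C}$ \emph{countably Lipschitz} if, for every $l$, the set $\mathcal{N}$ is a countable union of sets on which the family is bounded and Lipschitz in the $C^l$ norm.

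\begin{lemma}\label{corr}
Let $X$ be closed, and let the scheme be $(\mathrm{S}_1)$ or $(\mathrm{F})$. There are countably Lipschitz families $z_{i,T}\in\mathcal{C}_0$, $i\ge1$, such that for all $T\in\mathcal{N}$ and $m\ge1$ the function
\begin{equation}\label{ansatz}
w^m_{M,T}=z_T+\sum_{1\le i<m}M^{-2i}z_{i,T}
\end{equation}
satisfies $\|F(w^m_{M,T})\|_\infty=O(M^{-2m})$.
\end{lemma}

\begin{proof}
On smooth functions, $D_M$ and $A_M$ have Taylor expansions in powers of $M^{-2}$, whose coefficients are differential operators. In the resulting expansion of $F(w^m_{M,T})$, the constant term vanishes by C.E.L. For $1\le i<m$, the coefficient of $M^{-2i}$ is $L_Tz_{i,T}-R_i$. Here $R_i$ is a polynomial in $z_{1,T},\dots,z_{i-1,T}$ and their derivatives, with coefficients smooth in $(T,s,x)$. We define $z_{i,T}=L_T^{-1}R_i$ recursively.

Such polynomial expressions preserve countably Lipschitz families. It remains to show that $\phi_T=L_T^{-1}f_T$ is countably Lipschitz when $f_T$ is. Fix $l$. By the open mapping theorem for Fr\'echet spaces, each $T\in\mathcal{N}$ admits an integer $l'\ge l$ such that
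\[
\|\phi\|_{C^l}\le l'\,\|L_T\phi\|_{C^{l'}}\qquad\mbox{for all }\phi\in\mathcal{C}_0 .
\]
Split $\mathcal{N}$ according to the value of $l'$. Split each part again into countably many sets on which $1/T$ and $\|\phi_T\|_{C^{l'+2}}$ are bounded and $f_T$ is Lipschitz in $C^{l'}$. On each of these sets, the identity
\[
L_T(\phi_T-\phi_{T'})=f_T-f_{T'}+(L_{T'}-L_T)\phi_{T'}
\]
gives $\|\phi_T-\phi_{T'}\|_{C^l}\le C|T-T'|$.
\end{proof}

\begin{theorem}\label{main}
Let $X$ have property (H), for instance a flat torus, a round sphere or a product of such manifolds. Let $z$ be any smooth solution of C.E.L. on $[0,T_0]\times X$. Consider the scheme $(\mathrm{S}_1)$, or the scheme $(\mathrm{F})$ if $X=(\R/2\pi\Z)^\nu$.

There is a set $\mathcal{E}$ of Hausdorff dimension zero such that, for every $T\in\,]0,T_0[\,\setminus\mathcal{E}$ and all large $M$, D.E.L. with step $\eps=T/M$ and Dirichlet data $z(0)$, $z(T)$ has a solution $y_\eps$ satisfying
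\[
\|y_\eps-z_T\|_\infty=O(\eps^2).
\]
More precisely, $\|y_\eps-w^m_{M,T}\|_\infty=O(\eps^{2m})$ for every $m\ge1$.

On an arbitrary closed manifold, the same conclusion holds for $(\mathrm{S}_1)$ at all non-resonant times outside a set of dimension zero.
\end{theorem}

\begin{proof}
By Theorem \ref{nonres}, it is enough to consider $T\in\mathcal{N}$. Fix an integer $\tau\ge1$, and put $\sigma=\tau+2\nu+1$ and $m_0=\sigma+1$.

By Lemma \ref{corr}, $\mathcal{N}$ is a countable union of sets $E$, each contained in a compact interval $I\subset\,]0,T_0[$, on which the $z_{i,T}$ with $i<m_0$ are Lipschitz in the uniform norm. We extend them to Lipschitz maps from $I$ to $C^0([0,1]\times X,\R^d)$: by continuity to $\overline E$, affinely across its gaps, and by constants beyond its extreme points. Then
\[
q_{M,T}=V''(Ts,x,w^{m_0}_{M,T}),\qquad T\in I,
\]
satisfies the assumptions of Proposition \ref{stab}(a). Let $\mathcal{E}_\tau$ be the union, over the sets $E$, of the resulting exceptional sets. Its dimension is at most $(\nu+2)/\tau$.

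Let $T\in\mathcal{N}\setminus\mathcal{E}_\tau$. For large $M$, the linearization of $F$ at $w^{m_0}_{M,T}$ has an inverse of norm at most $M^\tau$. The residual is $O(M^{-2\sigma-2})$ by Lemma \ref{corr}. Hence Lemma \ref{newton} provides a solution $y_\eps$.

For $m'\ge m_0$ and large $M$, the function $w^{m'}_{M,T}$ lies in the ball of that lemma, and (\ref{post}) gives
\[
\|y_\eps-w^{m'}_{M,T}\|_\infty=O(M^{\sigma-2m'}).
\]
Given $m\ge1$, we take $m'=m+\sigma$ and use $w^{m'}_{M,T}-w^m_{M,T}=O(M^{-2m})$. This proves the expansion.

The conclusion thus holds for all $T\in\mathcal{N}$ outside $\bigcap_\tau\mathcal{E}_\tau$, which has dimension zero.
\end{proof}

A scheme of high degree needs no correctors. Neither non-resonance nor any assumption on the geometry is then required.

\begin{theorem}\label{high}
Let $X$ be any smooth compact Riemannian manifold of dimension $\nu$, with or without boundary, and let $z$ be any smooth solution of C.E.L. on $[0,T_0]\times X$. Let $p\ge6\nu+11$. For almost every $T\in\,]0,T_0[$ and all large $M$, the scheme $(\mathrm{S}_p)$ with Dirichlet data $z(0)$, $z(T)$ has a solution $y_\eps$ satisfying
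\[
\|y_\eps-z_T\|_\infty=O(\eps^{\,p-3\nu-5}).
\]
\end{theorem}

\begin{proof}
Apply Proposition \ref{stab}(a) with $q_{M,T}=q_T$ and $\tau=\nu+3$, on a sequence of intervals exhausting $]0,T_0[$. The exceptional set has dimension less than $1$, hence measure zero. Here $\sigma=3\nu+4$. By (P1), $\|F(z_T)\|_\infty=O(M^{1-p})$, and $p-1\ge2\sigma+2$. Lemma \ref{newton} applies with $w_M=z_T$, and (\ref{post}) gives the error $O(M^{\sigma+1-p})$.
\end{proof}

\begin{remark}
In both theorems, the constants and the least admissible $M$ depend on $T$. The solution $y_\eps$ is unique in the ball of Lemma \ref{newton}. If $V$ is quadratic in $u$, possibly with time-dependent coefficients, D.E.L. is linear and $y_\eps$ is its only solution.
\end{remark}

\begin{remark}
For $(\mathrm{S}_1)$, Proposition \ref{bad}(a) shows that $\mathcal{E}$ cannot in general be chosen countable, or even meagre. Proposition \ref{bad}(b) shows that it may have to contain non-resonant times. Thus well-posedness of C.E.L. and consistency of the scheme do not imply convergence at a given time, although they do so outside a set of dimension zero.
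\end{remark}

\section{Examples and open problems}

Consider the sine-Gordon equation $\ddot z-z_{xx}+\sin z=0$ on the circle, or the equation $\ddot z-\Delta z+z+z^3=0$ on a flat torus or a round sphere of dimension three. By the usual energy estimates, smooth Cauchy data give global smooth solutions. For each of these motions, Theorem \ref{main} applies to all $T>0$ outside a set of dimension zero. For the scheme $(\mathrm{F})$ the Courant number is $\kappa T/2\pi$. It may exceed the stability limit of the Cauchy problem, since $\kappa$ is arbitrary.

Three questions remain open. First, we do not know whether the three-term scheme converges for almost all $T$ on every closed manifold. Theorem \ref{main} shows that it would suffice to prove non-resonance for almost all $T$. The degree in Theorem \ref{high} has not been optimized. Second, the proofs do not decide whether a given $T$ is exceptional. For the free wave equation on the circle, this leads to lower bounds for $|2M\sin(\pi j/2M)-kT|$, a problem of Diophantine approximation. Third, quasilinear lagrangians are not covered. Proposition \ref{stab} uses the fact that only a bounded term of the linearized operator depends on the solution.

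\begin{thebibliography}{99}

\bibitem{BB} M. Berti and P. Bolle, \emph{Sobolev periodic solutions of nonlinear wave equations in higher spatial dimensions}, Arch. Ration. Mech. Anal., 195 (2010), pp.~609--642.

\bibitem{BM} M. Berti and A. Maspero, \emph{Long time dynamics of Schr\"odinger and wave equations on flat tori}, J. Differential Equations, 267 (2019), pp.~1167--1200.

\bibitem{BP} M. Berti and M. Procesi, \emph{Nonlinear wave and Schr\"odinger equations on compact Lie groups and homogeneous spaces}, Duke Math. J., 159 (2011), pp.~479--538.

\bibitem{Bou} J. Bourgain, \emph{Construction of periodic solutions of nonlinear wave equations in higher dimension}, Geom. Funct. Anal., 5 (1995), pp.~629--639.

\bibitem{BD} D. G. Bourgin and R. Duffin, \emph{The Dirichlet problem for the vibrating string equation}, Bull. Amer. Math. Soc., 45 (1939), pp.~851--858.

\bibitem{CW} W. Craig and C. E. Wayne, \emph{Newton's method and periodic solutions of nonlinear wave equations}, Comm. Pure Appl. Math., 46 (1993), pp.~1409--1498.

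\bibitem{FG} E. Faou and B. Gr\'ebert, \emph{Resonances in long time integration of semi linear Hamiltonian PDEs}, arXiv:0904.1459.

\bibitem{GW} L. Gauckler and D. Weiss, \emph{Metastable energy strata in numerical discretizations of weakly nonlinear wave equations}, arXiv:1606.00647.

\bibitem{Joh} F. John, \emph{The Dirichlet problem for a hyperbolic equation}, Amer. J. Math., 63 (1941), pp.~141--154.

\bibitem{Kat} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, Berlin, 1976.

\bibitem{Kel} H. B. Keller, \emph{Approximation methods for nonlinear problems with application to two-point boundary value problems}, Math. Comp., 29 (1975), pp.~464--474.

\bibitem{MPS} J. E. Marsden, G. W. Patrick and S. Shkoller, \emph{Multisymplectic geometry, variational integrators, and nonlinear PDEs}, Comm. Math. Phys., 199 (1998), pp.~351--395.

\bibitem{MW} J. E. Marsden and M. West, \emph{Discrete mechanics and variational integrators}, Acta Numer., 10 (2001), pp.~357--514.

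\bibitem{RS1} P. Ryckelynck and L. Smoch, \emph{Discrete calculus of variations for quadratic Lagrangians}, Commun. Math. Anal., 15 (2013), pp.~44--60.

\bibitem{RS2} P. Ryckelynck and L. Smoch, \emph{Discrete calculus of variations for quadratic Lagrangians. Convergence issues}, arXiv:1106.5350.

\bibitem{Str} G. Strang, \emph{Accurate partial difference methods II. Non-linear problems}, Numer. Math., 6 (1964), pp.~37--46.

\bibitem{VLL} J. Vankerschaver, C. Liao and M. Leok, \emph{Generating functionals and Lagrangian partial differential equations}, J. Math. Phys., 54 (2013), 082901.

\end{thebibliography}

\end{document}
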